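# The Price of Risk-Aversion in Infinite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner judged by the mean-variance of its own rewards is penalised for trying arms with different means, even when those arms are equally good. We determine what this costs when arms are drawn from a reservoir and are too many to try. Suppose the reservoir is known and a fraction of order $\epsilon^\beta$ of its arms is $\epsilon$-optimal. The best regret per round that can be guaranteed over a horizon $T$ has exponent $\min\{\frac12,\frac3{2\beta+5},\frac1{\beta+1}\}$. The middle term has no risk-neutral counterpart. For variance minimisation with a uniform reservoir of noisy Gaussian arms, it replaces the classical total regret $\sqrt T$ by $\Theta(T^{4/7})$. In that case we also find the optimal regret for every number of arms $K$, and attain it without knowing the reservoir. The regret rises until $K\approx T^{1/3}$ and then falls polynomially as arms are added.

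## 1 Introduction

In a clinical trial or an investment, uneven outcomes are a cost in themselves, and exploration produces uneven outcomes. Sani et al. [2] modelled this by scoring a bandit algorithm on the empirical mean and variance of its reward sequence. They called the variance caused by mixing arms the *exploration risk*. For a fixed number of arms, it raises the worst-case regret per round from $T^{-1/2}$ to $T^{-1/3}$ [2, 3].

Gokhale et al. [1] asked what can be done when the horizon is too short to try every arm. For a known distribution of arms, they proposed keeping an arm while its estimated mean-variance is below a *margin*. For an unknown distribution, they proposed learning the margin or subsampling. They proved that their subsampling algorithm, ExpExpSS, has quantile regret $O(T^{-\alpha})$ for each $\alpha<1/3$. The optimal rate, the adequacy of a margin and the effect of the number of arms were left undetermined.

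We address all three questions. The optimal algorithms need a second ingredient besides the margin: a narrow *window* of admissible means, outside which even excellent arms are discarded. Balancing the width of this window gives a new regret exponent. Our main technical result is that no algorithm can beat this exponent, however adaptively it decides where to search.

We first state the problem and the algorithms, and then the guarantees and their consequences. All proofs are in the appendices.

## 2 Notation

There are $K\in\{2,3,\dots,\infty\}$ arms, whose reward distributions are drawn independently from a *reservoir*. Arm $i$ has mean $\mu_i\in[0,1]$ and variance $\sigma_i^2$, and its centred rewards are 1-sub-Gaussian. This covers rewards in $[0,1]$ and Gaussian rewards of variance at most one. For a risk tolerance $\gamma\ge0$, put

$$MV_i=\sigma_i^2-\gamma\mu_i,\qquad \Delta_i=MV_i-MV^*,\tag{2.1}$$

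where $MV^*$ is the essential infimum of $MV$ over the reservoir. We omit the index for a generic arm.

An algorithm knows $K$ and $T$ and may randomise. In round $t$ it pulls arm $I_t$ and receives $Z_t$. With bars denoting running averages, its score is

$$\widehat{MV}_T=\frac1T\sum_{t=1}^T(Z_t-\bar Z_T)^2-\gamma\bar Z_T.\tag{2.2}$$

The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on an upper bound for $\gamma$ and on the parameters $\beta,B,v_0$ introduced below. We assume throughout that $T$ exceeds such a constant.

## 3 Problem Statement

We measure regret against the best arm and, as in [1], against a quantile:

$$R_{K,T}=\widehat{MV}_T-\inf_{i}MV_i,\qquad R^{(\rho)}_T=\widehat{MV}_T-MV_{(\rho)}.\tag{3.1}$$

Here $MV_{(\rho)}=\inf\{z:P(MV\le z)\ge\rho\}$. Expectations include the draw of the arms. When $K=\infty$, the first benchmark equals $MV^*$ almost surely.

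Fix $\beta>0$, $B\ge1$ and $v_0>0$. We use three classes of reservoirs.

- A reservoir is **$\beta$-regular** if $y^\beta/B\le P(\Delta\le y)\le By^\beta$ for $0<y\le1$. This is the standard assumption for infinitely many arms [5].

- It is **$\beta$-layered** if its arms are Gaussian, $\mu$ has density at most $B$, and $\sigma^2=h(\mu)+x\le1$. Here the *frontier* $h\ge v_0$ is any measurable function, and the *excess* $x\ge0$ satisfies
$$y^\beta/B\le P(x\le y\mid\mu)\le By^\beta\qquad(0<y\le1).\tag{3.2}$$
Then $\Delta\ge x$ almost surely. The reservoir is *flat* if $h(\mu)-\gamma\mu$ is constant. In that case $\Delta=x$, so it is also $\beta$-regular.

- It is a **box** if its arms are Gaussian and $(\mu,\sigma^2)$ is supported on $[0,1]\times[v_0,v_1]$, with $v_1\le1$ and density between $1/B$ and $B$. A box is 1-layered with constant $B^3$, and it is flat when $\gamma=0$.

## 4 Proposed Algorithms

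For $\delta\le1\le u$, the routine Estimate$(\delta,u)$ pulls an arm $\lceil c_0u\delta^{-2}\rceil$ times. It returns the empirical mean and mean-variance of this batch alone. By Hoeffding's and Bernstein's inequalities, we can choose $c_0=c_0(\gamma)$ so that both estimates have error at most $\delta$ with probability at least $1-2^{-u}$. Every algorithm is cut off after $T$ pulls.

### 4.1 WindowTest

This test examines one arm against a margin $b$ and a window of centre $\theta$ and radius $w$. Its final accuracy is $\epsilon=2^{-J}$.

**Algorithm 1: WindowTest$(b,\theta,w,\epsilon)$**

```
for level k = 0, ..., J do
    u_k ← β + 4 + min(k, J − k)
    (mean, mv) ← Estimate(2^(-k), u_k)
    if mv > b + 2^(-k) or |mean − θ| > w + 2^(-k) then return REJECT
end
return ACCEPT
```

Since $\sum_k2^{-u_k}\le1/4$, an arm with $MV\le b$ and $|\mu-\theta|\le w$ is accepted with probability at least $3/4$.

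### 4.2 WindowMargin

This algorithm is for $K=\infty$ and a known reservoir, which is used only to set the parameters.

**Algorithm 2: WindowMargin$(b,\theta,w,\epsilon)$**

```
run WindowTest(b, θ, w, ε) on new arms until one is accepted
pull the accepted arm in all remaining rounds
```

Its *persistent* version never stops testing the current arm. At each level $k>J$, it uses $\epsilon$ in place of $2^{-k}$ and sets $u_k=4+k-J$.

### 4.3 WindowRace

This algorithm is for $\gamma=0$ and uses only $K$ and $T$. It learns a rough margin, collects arms in a window, and compares them by elimination. Write $\langle z\rangle$ for the largest power of two not exceeding $\min(z,1)$.

**Algorithm 3: WindowRace**

```
if K ≤ T^(1/3) then
    S ← all arms;  ε ← ⟨T^(-1/3)⟩
else
    N ← ⌊min(K/2, T^(4/7))⌋;  ε ← ⟨(N²T)^(-1/5)⟩;  w ← ⟨1/(Nε)⟩
    Pilot: run Estimate(w, 2 log₂T) on ⌈(ln T)²/w⌉ arms
           b ← smallest mv + 2w
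    Sieve: run WindowTest(b, 1/2, w, w), with β = 1, on N other arms
           S ← the accepted arms
end
J ← log₂(1/ε)
Race: for level k = 0, ..., J, as long as |S| ≥ 2, do
    run Estimate(2^(-k), 4(J − k) + 1) on every arm of S
    delete from S every arm with mv > smallest mv + 2·2^(-k)
end
pull the first arm of S (arm 1 if S is empty) in all remaining rounds
```

## 5 Theoretical Analysis

Define

$$\kappa=\min\Big\{\frac12,\ \frac3{2\beta+5},\ \frac1{\beta+1}\Big\}.\tag{5.1}$$

**Theorem 1.** *Let $K=\infty$.*

*(a) For every $\beta$-regular reservoir, WindowMargin with suitable parameters has $E[R_{\infty,T}]\lesssim T^{-\kappa}$, with an extra factor $\log^2T$ if $\beta=2$.*

*(b) For every $\beta$-layered reservoir, every algorithm has $E[R_{\infty,T}]\gtrsim T^{-\kappa}$, even if it knows the reservoir.*

*In particular, for $\beta\ne2$ the optimal regret on every flat $\beta$-layered reservoir is $\asymp T^{-\kappa}$.*

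To see where the exponent comes from, take $\beta=1$. Finding an $\epsilon$-optimal arm in a window of radius $w$ requires opening about $1/(w\epsilon)$ arms, at constant cost each. Recognising that arm takes about $\epsilon^{-2}$ pulls of near misses, each of which adds about $w^2$ to the exploration risk. The total regret is thus about

$$T\epsilon+\frac1{w\epsilon}+\frac{w^2}{\epsilon^2}.$$

Its minimum has order $T^{4/7}$, at $w=T^{-1/7}$ and $\epsilon=T^{-3/7}$.

The next theorem gives the optimal rate for every convex frontier. Let $W(s)$ be the length of $\{\mu\in[0,1]:h(\mu)-\gamma\mu\le MV^*+s\}$.

**Theorem 2.** *Let $K=\infty$ and $\beta\neq2$. Consider a $\beta$-layered reservoir in which $h$ is continuous and convex and $\mu$ has density at least $1/B$ on $[0,1]$. Let $s_T$ solve $Ts^{1+\beta}W(s)=1$. The optimal value of $E[R_{\infty,T}]$ is $\asymp T^{-\kappa}+s_T$, and WindowMargin attains this order.*

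We next allow any number of arms and an unknown reservoir.

**Theorem 3.** *Let $\gamma=0$. On every box, uniformly in $2\le K\le\infty$, the optimal value of $E[R_{K,T}]$ is*

$$\asymp\ \min\big\{KT^{-2/3},\ (K^2T)^{-1/5}+T^{-3/7}\big\}.\tag{5.2}$$

*The lower bound holds for algorithms that know the reservoir. WindowRace attains this order without knowing it.*

Call an algorithm *mean-blind* if its choices do not change when an arm-dependent constant is added to the rewards.

**Theorem 4.** *Let $\gamma=0$ and $K=\infty$.*

*(a) On a box with uniform density, every mean-blind algorithm has $E[R_{\infty,T}]\gtrsim T^{-1/3}$.*

*(b) For each $T$ there are two reservoirs with the same distribution of $MV$ and the following property. Either one, if known, permits expected regret $\lesssim T^{-3/7}$, but any single algorithm has expected regret $\gtrsim T^{-1/3}$ on one of them.*

Finally, quantile regret needs no assumption on the shape of the reservoir.

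**Theorem 5.** *Let $K=\infty$ and $1/T\le\rho\le1$. For every reservoir, persistent WindowMargin with suitable parameters has $E[R^{(\rho)}_T]\lesssim(\rho T)^{-1/2}$.*

## 6 Results

We draw consequences of the theorems for the two algorithms.

### 6.1 WindowMargin

The classical exponent for infinitely many arms is $\min\{1/2,1/(\beta+1)\}$ [5]. Theorem 1 shows that the risk-averse exponent is smaller exactly when $1/2<\beta<2$.

Theorem 2 identifies the frontiers that pay this price. Suppose $\beta=1$ and $h(\mu)-\gamma\mu-MV^*$ has order $|\mu-\mu^*|^p$, with $p\ge1$. The optimal regret has order $T^{-p/(2p+1)}$ for $p\le3$, and $T^{-3/7}$ for every $p\ge3$. On a box with $\gamma\in[0,1]$, it has order $T^{-3/7}+(\gamma/T)^{1/3}$.

At $\gamma=0$, the algorithms of [1, 2] decide from pull counts and sample variances, so they are mean-blind. By Theorem 4(a), no tuning makes them optimal on a uniform box. By Theorem 4(b), even knowing every quantile margin exactly does not suffice in general. One also needs to know where to put the window. When the reservoir is known, Theorem 5 improves the quantile exponent of ExpExpSS from below $1/3$ to $1/2$.

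### 6.2 WindowRace

The table compares the optimal total regret $T\,E[R_{K,T}]$ in Theorem 3 with that of mean maximisation under a uniform prior.

| Number of arms | Risk-neutral, up to logarithms [6] | Risk-averse, up to constants |
|---|---|---|
| $2\le K\le T^{1/3}$ | $K$ | $KT^{1/3}$ |
| $T^{1/3}\le K\le T^{4/7}$ | $\min(K,\sqrt T)$ | $T^{4/5}K^{-2/5}$ |
| $K\ge T^{4/7}$ | $\sqrt T$ | $T^{4/7}$ |

The risk-averse regret peaks at $T^{2/3}$ and then decreases, although the benchmark keeps improving. Additional arms let the learner compare candidates whose means are closer together. The insufficient horizon $K\asymp T$ studied in [1] is therefore polynomially easier than $K\asymp T^{1/3}$.

## 7 Related Works

### 7.1 Risk-Aversion

The criterion (2.2) and its separation into gaps and exploration risk are due to Sani et al. [2]. Vakili and Zhao [3] proved the worst-case lower bound $T^{-1/3}$ using two nearby instances, and Lemma 3 adapts their idea. Zhu and Tan [7] analyse Thompson sampling for mean-variance, and Cassel et al. [8] treat general functions of the empirical reward distribution. These works concern a fixed finite set of arms. Our model and the margin come from Gokhale et al. [1].

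### 7.2 Infinite-Armed

Berry et al. [4] established the $\sqrt T$ law for uniform Bernoulli arms, and Wang et al. [5] treated $\beta$-regular reservoirs. Bayati et al. [6] studied the dependence on $K$. Quantile regret is due to Roy Chaudhuri and Kalyanakrishnan [9].

Several of our tools are borrowed. Testing arms one at a time against a target follows [4, 10, 11]. Lowering the confidence at fine accuracies follows [12, 13], and the race is successive elimination [14]. For cells containing one arm, Lemma 7 is close to the simple-regret lower bound of Carpentier and Valko [13]. Its moment step is an elementary relative of Burkholder's inequality [15]. To our knowledge, the window, the exponent $3/(2\beta+5)$ and the decreasing branch of (5.2) are new.

## 8 Conclusion

Exploration risk changes the regret exponent of infinite-armed bandits, and a larger supply of arms reduces it. Our lower bound for $1/2<\beta<2$ uses Gaussian arms with variance bounded away from zero. It does not cover variances uniform on $[0,1/16]$, as in one experiment of [1], where a very small variance can be recognised quickly. The leading constants and the logarithmic factor at $\beta=2$ are not determined here.

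## References

[1] Gokhale, K., S. Mittal, H. Agarwal. Risk-aversion in infinite-armed bandits. CS 748 final report, IIT Bombay.

[2] Sani, A., A. Lazaric, R. Munos. Risk-aversion in multi-armed bandits. *NIPS*, 2012.

[3] Vakili, S., Q. Zhao. Risk-averse multi-armed bandit problems under mean-variance measure. *IEEE J. Sel. Topics Signal Process.*, 2016.

[4] Berry, D., R. Chen, A. Zame, D. Heath, L. Shepp. Bandit problems with infinitely many arms. *Ann. Statist.*, 1997.

[5] Wang, Y., J.-Y. Audibert, R. Munos. Algorithms for infinitely many-armed bandits. *NIPS*, 2008.

[6] Bayati, M., N. Hamidi, R. Johari, K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.

[7] Zhu, Q., V. Y. F. Tan. Thompson sampling algorithms for mean-variance bandits. *ICML*, 2020.

[8] Cassel, A., S. Mannor, A. Zeevi. A general framework for bandit problems beyond cumulative objectives. arXiv:1806.01380.

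[9] Roy Chaudhuri, A., S. Kalyanakrishnan. Quantile-regret minimisation in infinitely many-armed bandits. *UAI*, 2018.

[10] Bonald, T., A. Proutière. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. *NIPS*, 2013.

[11] Chan, H. P., S. Hu. Infinite arms bandit: optimality via confidence bounds. arXiv:1805.11793.

[12] Audibert, J.-Y., S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[13] Carpentier, A., M. Valko. Simple regret for infinitely many armed bandits. *ICML*, 2015.

[14] Even-Dar, E., S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[15] Burkholder, D. L. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.

[16] Welford, B. P. Note on a method for calculating corrected sums of squares and products. *Technometrics*, 1962.

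[17] Lattimore, T., C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## A Preliminary Lemmas

Put $m_t=\mu_{I_t}$, $\delta_k=2^{-k}$ and $H=1+\ln T$. The exploration risk is

$$V=\sum_{t\le T}(m_t-\bar m_T)^2=\min_z\sum_{t\le T}(m_t-z)^2.$$

Define

$$L=V+\sum_t\big(MV_{I_t}-\inf_iMV_i\big),\qquad L^*=V+\sum_t\Delta_{I_t}.$$

Then $L\le L^*$, with equality almost surely when $K=\infty$.

**Lemma 1.** *For every algorithm,*
$$\tfrac12EV-2H\le E\Big[T\widehat{MV}_T-\sum_tMV_{I_t}\Big]\le2EV+2H.$$

*Proof.* Welford's identity [16] states that $\sum_t(z_t-\bar z_T)^2=\sum_{t\ge2}\frac{t-1}t(z_t-\bar z_{t-1})^2$. Apply it to both $(Z_t)$ and $(m_t)$.

The martingale average $\xi_t=\bar Z_t-\bar m_t$ has $E\xi_t^2\le1/t$. Conditioning on the arms and the past gives
$$E(Z_t-\bar Z_{t-1})^2=E\sigma_{I_t}^2+E(m_t-\bar m_{t-1}-\xi_{t-1})^2.$$
Now use $\frac12y^2-\xi^2\le(y-\xi)^2\le2y^2+2\xi^2$, together with $0\le\sum_t\sigma_{I_t}^2/t\le H$ and $EZ_t=Em_t$. ∎

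Hence $\frac12EL-2H\le T\,E[R_{K,T}]\le2EL+2H$. All our rates are polynomially larger than $H/T$, so for Theorems 1–4 it suffices to bound $EL$.

The next lemma says that a successful run has located the mean of a good arm at every earlier time.

**Lemma 2.** *Let $g_i\ge0$ and suppose $V+\sum_tg_{I_t}\le\ell$. Then some pulled arm $j$ has $g_j\le\ell/T$ and $|\mu_j-\bar m_t|\le2\sqrt{\ell/t}$ for all $t\le T$.*

*Proof.* By averaging, some pulled arm has $g_j+(\mu_j-\bar m_T)^2\le\ell/T$. By Jensen's inequality, $t(\bar m_t-\bar m_T)^2\le V\le\ell$. Add the two distances. ∎

Consider two Gaussian instances with equal means and with variances $v_i,v_i'\ge v_0$. Let an algorithm make a bounded number of pulls, $n_i$ of them on arm $i$. The divergence decomposition [17, Lemma 15.1] and the inequality $r-1-\ln r\le(r-1)^2/r$ give, for the two laws of its history,

$$\mathrm{KL}(P\|P')=\sum_iE[n_i]\,\mathrm{KL}\big(N(\mu_i,v_i)\|N(\mu_i,v_i')\big)\le\sum_iE[n_i]\frac{(v_i-v_i')^2}{2v_0^2}.\tag{A.1}$$

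**Lemma 3.** *Let $\gamma=0$ and $\epsilon=T^{-1/3}$. Fix two such instances with $|v_i-v_i'|\le2\epsilon$ for all $i$. Suppose that all $\epsilon/3$-optimal arms have mean at most $1/3$ in the first instance, and at least $2/3$ in the second. Then $EL+E'L\gtrsim T^{2/3}$.*

*Proof.* Let $t=\lfloor v_0^2T^{2/3}/4\rfloor$. By (A.1) and Pinsker's inequality, the two laws of the first $t$ actions are within $1/2$ in total variation. If $L\le t/200$, Lemma 2 places $\bar m_t$ at distance less than $1/6$ from the mean of an $\epsilon/3$-optimal arm. This forces $\bar m_t<1/2$ in the first instance and $\bar m_t>1/2$ in the second. Therefore $P(L>t/200)+P'(L>t/200)\ge1/2$. ∎

## B Proof of Theorems 1 and 2

### B.1 Upper bounds

Run WindowTest on a random arm. The centre $\theta\in[0,1]$ is either fixed, or random and independent of the arm. Let $d=|\mu-\theta|$, let $\tau$ be the number of pulls, and let $\alpha$ be the indicator of acceptance.

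Put $S_i=\sum_{k=0}^Ju_k\delta_k^{\beta-i}$. Since $u_k\lesssim1+\min(k,J-k)$,

$$S_i\lesssim\begin{cases}1,&\beta>i,\\(J+1)^2,&\beta=i,\\\epsilon^{\beta-i},&\beta<i.\end{cases}$$

For use in Appendix E, the next lemma allows $\beta=0$ and $\Delta=(MV-b_0)_+$ for any $b_0\ge MV^*$. Everywhere else $b_0=MV^*$.

**Lemma 4.** *Suppose that $b\le b_0+4\epsilon$, that $\epsilon\lesssim w\le1$, and that*
$$P(\Delta\le y,\ d\le z)\lesssim y^\beta z\qquad(y,z>0).\tag{B.1}$$
*Then*
$$E[\alpha\Delta]\lesssim w\epsilon^{\beta+1},\qquad E[\alpha d^2]\lesssim w^3\epsilon^\beta,\qquad E[\tau(\Delta+d^2+w^2)]\lesssim S_0+wS_1+w^3S_2.$$

*Proof.* Let $Q_j=\{\Delta\le6\delta_j,\ d\le w+2\delta_j\}$ for $0\le j\le J$, and let $Q_{-1}$ contain all arms. These sets decrease with $j$. An arm outside $Q_j$ passes level $j$ with probability at most $\eta=2^{-\beta-4}$.

For $0\le k\le J+1$, let $G_k$ be the event of passing all levels below $k$. The batches are independent, so
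$$P(G_k\mid\text{arm},\theta)\le\sum_{j=-1}^{k-1}\eta^{k-1-j}\mathbf 1_{Q_j}.\tag{B.2}$$

Let $(p,q)$ be $(0,0)$, $(1,0)$ or $(0,2)$. By (B.1), $E[\Delta^pd^q;Q_j]\lesssim\delta_j^{\beta+p}(w+\delta_j)^{1+q}$, and this is trivial for $j=-1$. The bound grows by a factor of at most $2^{\beta+3}=1/(2\eta)$ when $j$ decreases by one. Summing in (B.2) gives
$$E[\Delta^pd^q;G_k]\lesssim\delta_k^{\beta+p}(w+\delta_k)^{1+q}.\tag{B.3}$$

The case $k=J+1$ gives the first two claims. For the third, use $\tau\lesssim\sum_{k\le J}u_k\delta_k^{-2}\mathbf 1_{G_k}$ and
$$E[\Delta+d^2+w^2;G_k]\lesssim\delta_k^\beta(w+\delta_k)(\delta_k+w^2)\lesssim\delta_k^\beta(\delta_k^2+w\delta_k+w^3).\qquad∎$$

Let $w_0=\epsilon^{(2-\beta)_+/3}$.

**Lemma 5.** *Let $b=MV^*+\epsilon$ and $\epsilon\lesssim w\le w_0$. Assume (B.1) and $P(\Delta\le\epsilon,\ d\le w)\gtrsim w\epsilon^\beta$. Then, for some fixed value of $\theta$, WindowMargin has $EL\lesssim T\epsilon+\Lambda$. Here $\Lambda=\epsilon^{-1}+\epsilon^{-\beta}/w$, multiplied by $(J+1)^2$ if $\beta=2$.*

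*Proof.* We have $E\alpha\gtrsim w\epsilon^\beta$. The condition $w\le w_0$ gives $S_0+wS_1+w^3S_2\lesssim w\epsilon^\beta\Lambda$. Thus Lemma 4 yields
$$E\Big[\frac{\alpha\Delta}\epsilon+\frac{\alpha d^2}{w^2}+\frac{\tau(\Delta+d^2+w^2)}\Lambda\Big]\le C\,E\alpha.$$
Fix a value of $\theta$ at which this inequality holds conditionally. Its left side is positive, so the acceptance probability $p$ at that value is positive.

Continue testing past the horizon if necessary, and let $N$ be the first accepted arm. Taking $z=\mu_N$ in the definition of $V$ gives
$$L\le T\Delta_N+\sum_{i<N}\tau_i(\Delta_i+2d_i^2+2d_N^2).$$
The accepted arm is independent of $N$ and of the earlier tests, and has the law of an arm conditioned on acceptance. Hence $E\Delta_N\lesssim\epsilon$ and $Ed_N^2\lesssim w^2$. By Wald's identity, the sum has expectation $\lesssim E[\tau(\Delta+d^2+w^2)]/p\lesssim\Lambda$. ∎

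**Proof of Theorem 1(a).** Take $w=w_0$ and $\theta$ uniform on $[0,1]$. Then $\min(z,1)\le P(d\le z\mid\text{arm})\le2z$, so regularity gives the hypotheses of Lemma 5. Moreover,
$$\epsilon^{-1}+\epsilon^{-\beta}/w_0\asymp\epsilon^{-\max\{1,\,(2\beta+2)/3,\,\beta\}}=\epsilon^{1-1/\kappa}.$$
Choose $\epsilon=\langle T^{-\kappa}\rangle$. ∎

**Upper bound in Theorem 2.** The function $W$ is nondecreasing and $W(1+\gamma)=1$. Convexity gives $W(ys)\ge yW(s)$ for $0<y\le1$. Hence $W$ is continuous on $(0,\infty)$, $W(s)\gtrsim s$ for $s\le1$, and $s_T$ is well defined and tends to zero.

Take a power of two $\epsilon$ between $2\max(s_T,T^{-\kappa})$ and twice that value. Let $\theta$ be the midpoint of the interval defining $W(\epsilon/2)$, and let $w=\min\{w_0,W(\epsilon/2)/2\}$.

Condition (B.1) follows from $\Delta\ge x$ and (3.2). Every arm with $d\le w$ and $x\le\epsilon/2$ has $\Delta\le\epsilon$, which gives the other hypothesis of Lemma 5. Finally,
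$$\Lambda\lesssim\epsilon^{1-1/\kappa}+s_T^{-\beta}/W(s_T)\lesssim T\epsilon.\qquad∎$$

### B.2 Lower bounds

Unopened arms are exchangeable, so we may assume that arms are opened in the order $1,2,\dots$. Let $D$ be the number opened by time $T$.

**Lemma 6.** *On a $\beta$-layered reservoir, $ED\lesssim EL^*$. If $T\epsilon\,P(\Delta\le\epsilon)\le1/2$, then $EL^*\gtrsim T\epsilon$.*

*Proof.* Each first pull has expected gap $E\Delta\ge\frac12(2B)^{-1/\beta}$, which proves the first claim. With probability at least $1/2$, none of the first $\lfloor T\epsilon\rfloor$ arms has $\Delta\le\epsilon$. On that event $L^*+D\ge T\epsilon$. ∎

The main obstacle is that an algorithm may choose its window adaptively, and some windows contain unusually many good arms. The next lemma shows that it cannot find one quickly. The bound does not depend on the number of cells.

**Lemma 7.** *Condition on the means of $N$ arms from a $\beta$-layered reservoir. Partition these arms into cells of size at most $M$, and suppose $\lambda=BM\epsilon^\beta\le1$. Let an algorithm make at most $t$ pulls, and let $\mathcal F$ be its history, including its random seed. Put $p_j=P(x_j\le\epsilon\mid\mathcal F)$ and $s=\lceil2+2/\beta\rceil$. Then*
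$$E\max_{\text{cells }\mathcal C}\sum_{j\in\mathcal C}p_j\le\lambda+C_1(t\epsilon^2)^{1/(2s)},$$
*where $C_1$ depends only on $\beta,B,v_0$.*

*Proof.* Put $\pi_j=P(x_j\le\epsilon)$, $z_j=p_j-\pi_j$ and $q_0=4B^2\epsilon^\beta$. The likelihood factorises over arms. Consequently the $x_j$ are independent given $\mathcal F$, and $z_j=0$ for every unpulled arm.

*Step 1: one arm.* Fix $q\in[q_0,1]$ and let $G=\{p_j\ge q\}$. Set $y=(q_0/q)^{1/\beta}\in[\epsilon,1]$. By (3.2), $P(x_j\le y)\ge4\pi_j/q$. Therefore
$$r:=P(G\mid x_j\le\epsilon)\ge\frac{qP(G)}{\pi_j},\qquad r':=P(G\mid x_j\le y)\le\frac{qP(G)}{4\pi_j}\le\frac r4.$$

The binary relative entropy of $r$ from $r'$ is at least $r\ln4-r\ge r/3$. Couple the two conditional priors so that only $x_j$ differs, necessarily by at most $y$. Data processing, joint convexity of KL and (A.1) give
$$\frac r3\le\frac{y^2}{2v_0^2}E[n_j\mid x_j\le\epsilon].$$
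Multiplying by $\pi_j$, we obtain
$$P(p_j\ge q)\lesssim q^{-1-2/\beta}\epsilon^2En_j.\tag{B.4}$$

Since $\pi_j\le q_0$, we have $|z_j|^s\le q_0^s\mathbf 1\{n_j\ge1\}+p_j^s\mathbf 1\{p_j\ge q_0\}$. Here $q_0^s\lesssim\epsilon^2$. Bound the second term by summing (B.4) over the values $q=2^iq_0\le1$ with weights $(2q)^s$. The sum is geometric because $s-1-2/\beta\ge1$. Thus $E|z_j|^s\lesssim\epsilon^2En_j$, and
$$\sum_jE|z_j|^s\lesssim t\epsilon^2.\tag{B.5}$$

*Step 2: one cell.* Let $P_k=\sum_{j\in\mathcal C}z_j^k$ and $z_{\max}=\max_{j\in\mathcal C}|z_j|\le1$. Let $e_{2s}$ be the elementary symmetric polynomial of degree $2s$ in these variables. For every nonempty set $U$ of arms, posterior and prior independence give
$$E\prod_{j\in U}z_j=E\prod_{j\in U}\big(\mathbf 1\{x_j\le\epsilon\}-\pi_j\big)=0.$$
Hence $Ee_{2s}=0$.

By Newton's identities, $(2s)!\,e_{2s}-P_1^{2s}$ is a linear combination of terms $P_1^{2s-k}\prod_iP_{k_i}$, with $k_i\ge2$ and $\sum_ik_i=k\ge2$. The coefficients depend only on $s$. Since $|P_{k_i}|\le P_2^{k_i/2}$, Young's inequality gives
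$$P_1^{2s}\le(2s)!\,e_{2s}+\tfrac14P_1^{2s}+CP_2^s.$$

Next, $\sum_{j\in\mathcal C}|z_j|\le P_1+2\lambda$, so $P_2\le z_{\max}(|P_1|+2)$. A second use of Young's inequality gives $CP_2^s\le\frac14P_1^{2s}+C'z_{\max}^s$. Taking expectations,
$$EP_1^{2s}\lesssim\sum_{j\in\mathcal C}E|z_j|^s.$$

*Step 3: all cells.* The maximum in the statement is at most $\lambda+\big(\sum_{\mathcal C}P_1(\mathcal C)^{2s}\big)^{1/(2s)}$. Apply Jensen's inequality, Step 2 and (B.5). ∎

From now on, fix $a\in(0,1)$ with $C_1a^{1/(2s)}\le1/24$. Cells of size one give the following consequence for all sufficiently small $\epsilon$:

$$\text{an arm chosen after at most }a\epsilon^{-2}\text{ pulls has }x>\epsilon\text{ with probability at least }1/2.\tag{B.6}$$

**Lemma 8.** *There is $c>0$ such that, on every $\beta$-layered reservoir and for every $K$, the conditions*
$$T^{-1/2}\le\epsilon\le c,\qquad\min(K,T\epsilon)\,T^{1/2}\epsilon^{\beta+3/2}\le c$$
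*imply $EL^*\gtrsim T\epsilon$.*

*Proof.* Set
$$t=\lfloor a\epsilon^{-2}\rfloor,\quad w=2\sqrt{T\epsilon/t},\quad N=\min(K,\lfloor T\epsilon\rfloor),\quad M=\lfloor\epsilon^{-\beta}/(24B)\rfloor.$$
For small $c$ we have $1\le t\le T$ and $2\sqrt\epsilon\le w\lesssim T^{1/2}\epsilon^{3/2}$.

Partition the first $N$ arms according to which interval $[iw,(i+1)w)$ contains their mean. A cell has expected size at most $BNw\lesssim c\epsilon^{-\beta}$, which is at most $M/(2e)$ for small $c$. By the binomial tail bound, the probability that some cell has more than $M$ arms is at most $(1+1/w)2^{-M}$. This is at most $1/4$ for small $c$.

Stop the algorithm after $t$ pulls, or just before it opens arm $N+1$. Let $G$ be the event that it completes $t$ pulls and that some $j\le N$ has $x_j\le\epsilon$ and $|\mu_j-\bar m_t|\le w$. Given the means, the interval $[\bar m_t-w,\bar m_t+w]$ is determined by the stopped history, and it meets at most three cells. Lemma 7 gives
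$$P(G)\le\tfrac14+3\big(\tfrac1{24}+\tfrac1{24}\big)=\tfrac12.$$

If the full run has $L^*\le T\epsilon$ and $D\le T\epsilon$, then Lemma 2 with $g_i=x_i$ shows that $G$ occurs. Thus $E[L^*+D]\ge T\epsilon/2$, and Lemma 6 completes the proof. ∎

**Proof of Theorem 1(b).** Let $c'$ be a sufficiently small constant.

- If $\beta\le1/2$, apply (B.6) to each $I_t$ with $\epsilon=\sqrt{a/T}$. This gives $EL\ge T\epsilon/2$.
- If $1/2<\beta<2$, apply Lemma 8 with $\epsilon=c'T^{-3/(2\beta+5)}$.
- If $\beta\ge2$, apply Lemma 6 with $\epsilon=c'T^{-1/(\beta+1)}$. ∎

**Lower bound in Theorem 2.** We have $P(\Delta\le\epsilon)\le B^2W(\epsilon)\epsilon^\beta$, so Lemma 6 applies with $\epsilon=c's_T$. Combine this with Theorem 1(b). ∎

## C Proof of Theorem 3

Here $x=\sigma^2-v_0=\Delta$ and $v_1-v_0\ge1/B$. The density of $x$ lies between $1/B$ and $B$ on $[0,v_1-v_0]$.

### C.1 Lower bound

Let $\phi=\max\{(K^2T)^{-1/5},T^{-3/7}\}$. Lemma 8 with $\beta=1$ and $\epsilon=c'\phi$ gives $EL^*\gtrsim T\phi$. Also,
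$$EL=EL^*-T\,E\inf_ix_i\ge EL^*-BT/K.$$
If $K\ge C_2T^{1/3}$, then $1/K\le C_2^{-3/5}\phi$. For a sufficiently large constant $C_2$, it follows that $EL\gtrsim T\phi$.

Now let $K\le C_2T^{1/3}$. Put $\epsilon=T^{-1/3}$ and $y=1/(4BK)$. For $i\ne j$, let $G_{ij}$ be the event
$$\mu_i\le\tfrac13,\quad\mu_j\ge\tfrac23,\quad x_i\le y,\quad x_j-x_i\in[\epsilon,2\epsilon],\quad x_l>y+2\epsilon\ \ (l\ne i,j).$$
These events are disjoint. Since $K\epsilon\le C_2$,
$$P(G_{ij})\ge\frac{y\epsilon}{9B^2}(1-By-2B\epsilon)^{K-2}\gtrsim\epsilon/K.$$

Exchanging $x_i$ and $x_j$ preserves Lebesgue measure and changes the prior density by a factor of at most $B^4$. The images of the events $G_{ij}$ are also disjoint. Lemma 3 applies to each instance in $G_{ij}$ and its image. Integrating and summing over pairs gives $EL\gtrsim K\epsilon T^{2/3}=KT^{1/3}$.

### C.2 Upper bound

Let $X_i=x_i$ if arm $i$ enters the race, and $X_i=\infty$ otherwise. Let $X_{\min}=\min_iX_i$. Call $X_i-X_{\min}$ the *lag* of entrant $i$.

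**Lemma 9.** *Suppose $X_1,\dots,X_N$ are i.i.d., with density at most $f$ on $[0,1]$, and $\zeta=Nf\epsilon\lesssim1$. In expectation:*

- *the race makes $\lesssim\zeta\epsilon^{-2}$ pulls;*
- *the lags of these pulls sum to $\lesssim\zeta\epsilon^{-1}(J+1)^2$;*
- *the winner has lag $\lesssim\zeta\epsilon$.*

*All three quantities are taken to be zero if there are no entrants.*

*Proof.* Let $r_k=2^{J-k}$. Let $Y_k$ count the entrants, other than the best, whose lag is at most $8\delta_k$. Any one or two such entrants lie within $8\delta_k$ above the minimum of the remaining arms. Conditioning on those remaining arms gives
$$EY_k\le8\zeta r_k,\qquad E[Y_k(Y_k-1)]\le(8\zeta r_k)^2.$$

Let $k^*$ be the first level at which a variance estimate misses its accuracy, with $k^*=\infty$ if there is none. An accurate level $k$ that starts with the best entrant keeps it, and leaves only lags of at most $4\delta_k$. So at the start of level $k$, every remaining lag is at most $8\delta_{k\wedge k^*}$. We use $k=J+1$ for the end of the race.

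A union bound gives $P(k^*=j\mid X)\le(Y_j+1)r_j^{-4}$. Hence, for $p\in\{0,1\}$,
$$E\big[Y_{k\wedge k^*}\delta_{k\wedge k^*}^p\big]\le\delta_k^pEY_k+\sum_{j<k}\delta_j^pr_j^{-4}E[Y_j(Y_j+1)]\lesssim\zeta r_k\delta_k^p.$$

Level $k$ is played only if at least two arms remain, so it involves at most $2Y_{k\wedge k^*}$ arms. Each is pulled $\lesssim(J-k+1)\delta_k^{-2}$ times. Summing over $k$ proves the first two claims. The winner's lag is at most $8\delta_{k\wedge k^*}Y_{k\wedge k^*}$ with $k=J+1$, which proves the third. ∎

We bound $V$ by centring at the winner's mean. All phases are run to completion for this purpose, which can only increase the bounds below.

If $K\le T^{1/3}$, apply Lemma 9 with $N=K$ and $f=B$. Each race pull contributes at most 2 to $L$. Hence $EL\lesssim K\epsilon(\epsilon^{-2}+T\epsilon)\lesssim KT^{1/3}$.

Suppose now that $K>T^{1/3}$. The parameters satisfy
$$Nw\epsilon\asymp1,\quad w\gtrsim T^{-1/7},\quad T^{-3/7}\lesssim\epsilon\lesssim T^{-1/3},\quad N\lesssim T\epsilon\asymp w^2\epsilon^{-2}.\tag{C.1}$$

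*The pilot.* It uses fewer than $K/2$ arms and $\lesssim w^{-3}\log^3T\lesssim T\epsilon$ pulls. Except with probability $O(1/T)$, all its estimates are accurate and one of its arms has $x\le w$. In that case $v_0+w\le b\le v_0+4w$. Since $L\le2T$, the exception contributes $O(1)$. We condition on such a value of $b$.

*The sieve.* Lemma 4, with final accuracy $w$, gives
$$E[\tau(x+d^2+w^2)]\lesssim1+w\log^2(2/w)+w^2\lesssim1.\tag{C.2}$$

The sample mean and sample variance of a Gaussian batch are independent. The acceptance probability therefore factorises as $\alpha_1(\mu,x)\alpha_2(x)$, for the mean checks and the variance checks respectively. We have $\alpha_1\ge3/4$ when $d\le w$, and $\alpha_2\ge3/4$ when $x\le w$. Applying the argument for (B.2) to the mean checks alone gives $\int_0^1\alpha_1(\mu,x)|\mu-\frac12|^q\,d\mu\lesssim w^{1+q}$ for $q=0,2$, uniformly in $x$. Consequently:

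1. The density of $X_i$ is $\lesssim w$ everywhere, so Lemma 9 applies with $\zeta\asymp1$.
2. That density is $\gtrsim w$ on $[0,w/B]$. Since $Nw^2\gtrsim T^{4/21}$, we get $E\min(X_{\min},1)\lesssim(Nw)^{-1}+e^{-cNw^2}\lesssim\epsilon$. In particular, there are no entrants with probability $\lesssim\epsilon$.
3. Every entrant satisfies $E[d_i^2\mid X_i]\lesssim w^2$.

The race uses only sample variances, and every entrant receives the same number of sieve pulls. Given $X$, the entrants' means are thus independent of the race's decisions and of all sieve pull counts. So the third bound remains valid after conditioning on these as well. In particular, it applies to the winner, which we denote by $\star$.

*The total.* When there is an entrant,
$$L^*\le2n_{\rm pilot}+\sum_{i\le N}\tau_i(x_i+2d_i^2+2d_\star^2)+\sum_{\text{race pulls}}(\text{lag}+2d^2+2d_\star^2)+TX_{\min}+T\,\text{lag}_\star.$$
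Using (C.2), the three bounds above and Lemma 9, we obtain
$$EL\lesssim T\epsilon+N+\epsilon^{-1}\log^2T+w^2\epsilon^{-2}.$$
By (C.1), this is $\lesssim T\epsilon$. Finally, $\epsilon\asymp(K^2T)^{-1/5}+T^{-3/7}$. The two terms of the minimum in (5.2) cross at $K\asymp T^{1/3}$, so the theorem follows. ∎

## D Proof of Theorem 4

(a) On a uniform box, the means are independent of the centred rewards. The actions of a mean-blind algorithm are therefore independent of the means. Let $n_i$ be the final pull counts. Since $V=T^{-1}\sum_{i<j}n_in_j(\mu_i-\mu_j)^2$,
$$E[V\mid\text{actions}]=\frac1{12}\Big(T-\frac1T\sum_in_i^2\Big)\ge\frac{T-\max_in_i}{12}.$$

Put $\epsilon=T^{-1/3}$ and $t=\lfloor a\epsilon^{-2}\rfloor$. Let $j$ be the arm pulled most often in the first $t$ rounds. By (B.6), $x_j>\epsilon$ with probability at least $1/2$. On this event, if $n_j\ge T/2$, the gaps sum to at least $T\epsilon/2$. If $n_j<T/2$, then every arm misses at least $t/2$ rounds, so $T-\max_in_i\ge t/2$. Hence $EL\gtrsim\min(T\epsilon,t)\gtrsim T^{2/3}$.

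(b) Let $\mu$ and $x$ be independent and uniform on $[0,1]$ and $[0,1/4]$ respectively. With $\epsilon=T^{-1/3}$, take the two Gaussian reservoirs
$$\sigma^2=\tfrac14+\epsilon\mu+x,\qquad\sigma^2=\tfrac14+\epsilon(1-\mu)+x.$$
They have the same distribution of $MV$, and both are 1-layered with $B=4$ and $v_0=1/4$. For both, $W(s)=\min(1,s/\epsilon)$, so $s_T=T^{-4/9}\le T^{-3/7}$. Theorem 2 gives the upper bound.

For the lower bound, couple the reservoirs through the same pairs $(\mu_i,x_i)$. Almost surely, the two resulting instances satisfy the hypotheses of Lemma 3. Taking expectations completes the proof. ∎

## E Proof of Theorem 5

Take $b=b_0=MV_{(\rho)}$, $\beta=0$, $\epsilon=\langle(\rho T)^{-1/2}\rangle$ and $w=\sqrt\epsilon$. Write $\Delta=(MV-b_0)_+$. Lemma 1, with $V$ centred at $\theta$, gives
$$T\,E[R_T^{(\rho)}]\le2E\sum_t(\Delta_{I_t}+d_{I_t}^2)+2H.$$
Call $\Delta+d^2$ the cost of a pull. Pulls of arms in the set $Q_J$ of Lemma 4 cost $\lesssim\epsilon$ each, and so $\lesssim T\epsilon$ in total.

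For the other arms, first take $\theta$ uniform on $[0,1]$, so that (B.1) holds. By Lemma 4, levels $0,\dots,J$ of one test have expected cost $\lesssim S_0+wS_1+w^3S_2\lesssim w/\epsilon$.

An arm outside $Q_J$ passes each later level with probability at most $1/16$. If it reaches these levels, it therefore receives $\lesssim\epsilon^{-2}$ further pulls in expectation. By (B.3) with $k=J+1$, these pulls add an expected cost $\lesssim\epsilon^{-2}(w\epsilon+w^3)\lesssim w/\epsilon$ per test.

Let $\Gamma(\theta)$ be the expected cost of one test, counting only arms outside $Q_J$. Let $p(\theta)$ be the probability that the test never rejects. An arm with $MV\le b$ and $d\le w$ is never rejected with probability at least $1-\frac14-\frac1{16}$. We have thus shown that
$$\int_0^1(1+\Gamma(\theta))\,d\theta\lesssim w/\epsilon,\qquad\int_0^1p(\theta)\,d\theta\ge\rho w/2.$$
So some $\theta$ has $p(\theta)>0$ and $\Gamma(\theta)/p(\theta)\lesssim1/(\rho\epsilon)$. With this centre, at most $1/p(\theta)$ arms are opened in expectation. Wald's identity gives
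$$T\,E[R_T^{(\rho)}]\lesssim T\epsilon+\frac1{\rho\epsilon}+H\lesssim\sqrt{T/\rho}.\qquad∎$$
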